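# Properness by the Shortest Route: A Calculus-Free Proof that Preference Losses and Choice Models Decouple

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *DPO Unchained* (Zhou et al., 2026) says that any strictly increasing training loss factors through any strictly increasing choice function by way of a strictly proper loss. We derive it from one algebraic identity and one infimum. The canonical link of the proper loss is a shortest-path cost, and strict properness holds because an intermediate stop makes a trip cheaper. The proof uses no derivative, integral, convexity or cited result. It also settles the domain of the statement. On the probabilities that the choice function attains, the theorem holds for *every* pair. On all of $[0,1]$ it fails for some pairs, and we prove it for *all* the others, which include every case addressed by the original proof.

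## 1 Introduction

Properness is the standard justification for a loss in machine learning (ML): a predictor does best by reporting the true probability (Savage, 1971). Training losses, however, are often chosen first and justified later. It is therefore useful to know which ones can be justified.

Direct Preference Optimization (DPO, Rafailov et al., 2023) is a prominent example. Its logistic loss is the log-loss, which is proper, composed with the sigmoid, which models human choice. According to Zhou et al. (2026, Theorem 4.3), this factorization survives when the logistic loss and the sigmoid are replaced by unrelated increasing functions. Their proof solves a differential equation for a convex potential and extracts a loss from its subgradients. Since the hypotheses mention only order, one may ask:

*can the theorem be proved from order alone, and how far does it then reach?*

**We answer both questions.**

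- *On the proof side*, we construct the loss from shortest paths, a device borrowed from Rockafellar (1966) and Rochet (1987). A single identity shows both that the construction is finite and that it is strictly proper. Jumps in either function need no separate treatment.
- *On the scope side*, we obtain strict properness on the range of the choice function with no added hypothesis, and on $[0,1]$ whenever it is possible at all.
- *On the constructive side*, the closed form of Zhou et al. follows as a by-product.

The proofs are in the Appendix. That of the main theorem, in Section I.1, depends on none of the others.

## 2 Definitions and the claim

A *loss* on $S\subseteq[0,1]$ is a pair $(\ell_0,\ell_1)$ of functions on $S$ that are real-valued on $S\cap(0,1)$. The risk of reporting $q$ when the truth is $p$ is

$$L(p,q)=p\,\ell_1(q)+(1-p)\,\ell_0(q).$$

**Definition 2.1.** The loss is *strictly proper on $S$* iff $L(p,q)>L(p,p)$ for all distinct $p,q\in S$.

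At $0$ and $1$ we allow infinite values, as do the log-loss and the construction of Zhou et al. A term of weight zero is dropped, and a sum containing $+\infty$ equals $+\infty$. These conventions concern the two endpoints only.

Allowing infinite values at some $q\in(0,1)$ would add no strictly proper loss on $[0,1]$. The function $L(\cdot,q)$ would be identically $+\infty$ or identically $-\infty$ on $(0,1)$. The first contradicts strict properness at $q$, and the second contradicts it at every other interior point.

Theorem 4.3 of Zhou et al. is the following assertion.

> Given strictly increasing functions $\psi:\mathbb R\to\mathbb R$ and $F:\mathbb R\to[0,1]$, some strictly proper loss $(\ell_0,\ell_1)$ satisfies $\psi=\ell_0\circ F$.

Such an $F$ has no maximum or minimum, so $\operatorname{Im}F\subseteq(0,1)$. The original proof uses $F^{-1}$ on the whole unit interval, and so tacitly takes $\operatorname{Im}F=(0,1)$. For other $F$, it matters on which set properness is required.

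## 3 The Road

### 3.1 The theorem

Our statement covers both readings.

**Theorem 3.1.** *Let $\psi:\mathbb R\to\mathbb R$ and $F:\mathbb R\to[0,1]$ be **any** strictly increasing functions.*

**(a)** *There is a real-valued loss, strictly proper on $\operatorname{Im}F$, with $\psi=\ell_0\circ F$.*

**(b)** *If $\operatorname{Im}F=(0,1)$, there is a loss, strictly proper on $[0,1]$, with $\psi=\ell_0\circ F$. For general $F$, such a loss exists if and only if*

$$\psi=g\circ F\quad\text{for some strictly increasing } g:(0,1)\to\mathbb R. \tag{E}$$

See Appendix I.1 for the proof. Section 4.1 makes (E) explicit and shows that it can fail.

### 3.2 The construction

The factorization forces $\ell_0=g$ on $\operatorname{Im}F$, where $g=\psi\circ F^{-1}$. The only unknown is thus the canonical link $H=\ell_0-\ell_1$. Since $L(p,q)=g(q)-pH(q)$, strict properness says that, for $p\ne q$,

$$H(q)<H(p)+c(p,q),\qquad\text{where } c(p,q)=\frac{g(q)-g(p)}{p}.$$

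This is a strict triangle inequality. We read $c(p,q)$ as the cost, possibly negative, of a step from $p$ to $q$. We then take $H(q)$ to be the infimum cost of reaching $q$ from a fixed base point $a$.

## 4 Aftermath

### 4.1 Mind the gap

Condition (E) asks that $\psi$ leave room wherever $F$ skips values. Write $f(z-)$ and $f(z+)$ for one-sided limits.

**Lemma 4.1.** *Condition (E) holds iff both of the following hold:*

1. *at each $z$, $F(z-)<F(z)$ implies $\psi(z-)<\psi(z)$, and $F(z)<F(z+)$ implies $\psi(z)<\psi(z+)$;*
2. *$\inf F>0$ implies $\inf\psi>-\infty$, and $\sup F<1$ implies $\sup\psi<+\infty$.*

See Appendix I.2 for the proof.

The condition can fail for DPO's own loss $\psi(z)=\log(1+e^z)$. Let $\sigma$ be the sigmoid and take $F=\frac14+\frac12\sigma$, which describes a rater who answers at random half of the time. A function $g$ as in (E) would satisfy $g(3/4)>\psi(z)$ for every $z$, which is impossible. So the assertion of Section 2, read on all of $[0,1]$ with no condition on the pair, is false.

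The decoupling of loss and choice model still holds by part (a), since every probability that $F$ can generate or predict lies in $\operatorname{Im}F$.

### 4.2 Back to the formula

Integration is not needed to prove the theorem, but it evaluates the answer.

**Lemma 4.2.** *Let $(\ell_0,\ell_1)$ be strictly proper on $(0,1)$, with $\ell_0=g$ and $H=\ell_0-\ell_1$, and let $a\in(0,1)$. For some constant $K$ and all $q\in(0,1)$,*

$$H(q)-H(a)=\int_a^q\frac{\mathrm dg(t)}{t},\qquad \ell_1(q)=K-\frac{1-q}{q}\,g(q)-\int_a^q\frac{g(t)}{t^2}\,\mathrm dt .$$

See Appendix I.3 for the proof. The second expression is that of Zhou et al. It also appears, along with uniqueness up to $K$, in Pruss (2026).

For DPO, $g(q)=-\log(1-q)$. With $a=1/2$, the shortest-path cost is $H(q)=\log\frac{q}{1-q}$, and we recover $\ell_1(q)=-\log q$.

### 4.3 The usual suspects

Recovering one partial loss from the other is an old problem. For differentiable losses it is solved by the relation $q\ell_1'(q)=-(1-q)\ell_0'(q)$ of Shuford et al. (1966), which Reid and Williamson (2010) carry over to composite losses. Schervish (1989) dispenses with derivatives by using a mixing measure.

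The closest result we know is due to Pruss (2026), who completes any monotone partial score to a proper scoring rule without assuming continuity. He checks step functions and then superposes them using level sets and Tonelli's theorem. His result is stated on the full interval and for non-strict properness.

The quickest form of this classical approach defines $H$ by the Stieltjes integral above and writes the regret as $\int_p^q(1-p/t)\,\mathrm dg(t)$. It relies on the existence, additivity and strict positivity of that integral. It also needs $g$ on an interval. When $F$ jumps, one must first fill the gaps, possibly with flat pieces, and then recover strictness. In our proof, identity (1) below does all this work, and the domain need not be an interval.

The technique itself is borrowed. Optimizing over finite chains is Rockafellar's (1966) construction for cyclically monotone maps. Rochet (1987) used it to construct truthful payments, and Gui et al. (2004) develop its graph formulation. The induction that excludes negative cycles in one dimension is also classical in that literature. Fiat et al. (2013) and Frongillo and Kash (2021) relate mechanisms to scoring rules. Our contribution is the application to the theorem of Zhou et al., with a cost for which one identity gives both finiteness and strictness, together with the theorem's exact scope.

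## 5 Conclusion: order is enough

A training loss and a choice function fit together because both increase, and because between any two real numbers lies a third. The first fact makes shortest-path costs finite. Together with the second, it makes the resulting loss strictly proper. The only obstruction arises at probabilities that the choice function never takes.

# Appendix

## I Proofs

### I.1 Proof of Theorem 3.1

**Part (a).** Let $S=\operatorname{Im}F$ and $g=\psi\circ F^{-1}$. We use only three facts: $S\subseteq(0,1)$, the function $g:S\to\mathbb R$ is strictly increasing, and between any two points of $S$ lies a third.

Give a step from $p$ to $q$ the cost $c(p,q)=(g(q)-g(p))/p$. A path is any finite sequence of points of $S$, and its cost is the sum of the costs of its steps. Inserting a stop at $m$ changes the cost by

$$c(p,m)+c(m,q)-c(p,q)=\Big(\frac1m-\frac1p\Big)\big(g(q)-g(m)\big). \tag{1}$$

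*If $m\ge\max(p,q)$, then (1) is nonnegative.* So deleting a largest point from a cycle never raises its cost. Repeated deletions leave a single point $p$, with cost $c(p,p)=0$. Hence no cycle has negative cost. Fix $a\in S$ and let $H(q)$ be the infimum of the costs of paths from $a$ to $q$. Closing such a path by a step back to $a$ shows that $H(q)\ge-c(q,a)$, so $H$ is finite.

*If $m$ is strictly between $p$ and $q$, then (1) is negative.* Given $p\ne q$ in $S$, choose such an $m\in S$. Any path from $a$ to $p$ can be continued through $m$ to $q$, so

$$H(q)\le H(p)+c(p,m)+c(m,q)<H(p)+c(p,q). \tag{2}$$

Put $\ell_0=g$ and $\ell_1=g-H$. Then $\ell_0\circ F=\psi$ and $L(p,q)=g(q)-pH(q)$, so

$$L(p,q)-L(p,p)=p\,\big(H(p)+c(p,q)-H(q)\big)>0 .$$

This proves (a).

**Part (b), existence.** If $\operatorname{Im}F=(0,1)$, then (E) holds with $g=\psi\circ F^{-1}$. Whenever (E) holds, the argument above applies to that $g$ with $S=(0,1)$, and only the endpoints remain.

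The function $\ell_1$ is strictly decreasing, because for $q<p$ strict properness gives

$$p\big(\ell_1(q)-\ell_1(p)\big)>(1-p)\big(g(p)-g(q)\big)>0.$$

Set

$$\ell_0(0)=\inf_{(0,1)}\ell_0,\qquad \ell_1(1)=\inf_{(0,1)}\ell_1,\qquad \ell_0(1)=\ell_1(0)=+\infty .$$

Neither infimum is attained in $(0,1)$. So $L(0,\cdot)=\ell_0$ is minimized only at $0$, and $L(1,\cdot)=\ell_1$ only at $1$. For $0<p<1$, reporting $0$ or $1$ has risk $+\infty$. The loss is therefore strictly proper on $[0,1]$.

**Part (b), necessity.** For any strictly proper loss on $[0,1]$ and any $0<p<q<1$,

$$(q-p)\big(\ell_0(q)-\ell_0(p)\big)=q\big(L(p,q)-L(p,p)\big)+p\big(L(q,p)-L(q,q)\big)>0. \tag{3}$$

So if $\psi=\ell_0\circ F$, then (E) holds with $g=\ell_0$. ∎

### I.2 Proof of Lemma 4.1

Assume (E). If $F(z)<F(z+)$, then $\psi(z)<g(F(z+))\le\psi(z+)$. If $\sup F<1$, then $\psi\le g(\sup F)<+\infty$. The other two implications are symmetric.

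Conversely, assume conditions 1 and 2. The interval $(0,1)$ is the disjoint union of the blocks $[F(z-),F(z+)]$, for $z\in\mathbb R$, and the possibly empty tails $(0,\inf F]$ and $[\sup F,1)$. Indeed, a point $t$ outside the tails lies in the block of $z=\sup\{x:F(x)<t\}$.

Define $g$ as follows.

- Set $g(F(z))=\psi(z)$.
- If $F(z-)<F(z)$, map $[F(z-),F(z)]$ onto $[\psi(z-),\psi(z)]$ by the increasing affine map, which exists by condition 1. Do likewise on the right of $F(z)$.
- On nonempty tails, set $g(t)=\inf\psi+t-\inf F$ and $g(t)=\sup\psi+t-\sup F$ respectively. These values are finite by condition 2.

Then $g$ is strictly increasing on each block and each tail, and it maps the block of $z$ into $[\psi(z-),\psi(z+)]$. For $z<z'$,

$$\inf\psi<\psi(z-)\le\psi(z+)<\psi(z'-)\le\psi(z'+)<\sup\psi .$$

Hence $g$ is strictly increasing on $(0,1)$. ∎

### I.3 Proof of Lemma 4.2

By (3), $g$ is increasing. For $0<u<v<1$, properness at $v$ and at $u$ gives

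$$\frac{g(v)-g(u)}{v}\le H(v)-H(u)\le\frac{g(v)-g(u)}{u}.$$

Sum these inequalities over a partition of the interval with ends $a$ and $q$. Both outer sums are Riemann–Stieltjes sums of the continuous function $1/t$ against the monotone function $g$. They converge to the integral as the mesh tends to zero, which gives the first formula. Integration by parts gives

$$\int_a^q\frac{\mathrm dg(t)}t=\frac{g(q)}q-\frac{g(a)}a+\int_a^q\frac{g(t)}{t^2}\,\mathrm dt .$$

Since $\ell_1=g-H$, the second formula follows with $K=g(a)/a-H(a)$. ∎

**Remark A (finite endpoints).** If the loss constructed on $(0,1)$ is bounded, its one-sided limits can serve as the endpoint values instead. For $p\in\{0,1\}$, strict properness again follows from strict monotonicity. For $p,q\in(0,1)$ and $m$ strictly between them, (2) gives

$$L(p,q)-L(p,m)\ge\Big(1-\frac pm\Big)\big(g(q)-g(m)\big)>0.$$

Letting $q$ tend to an endpoint $e$ with $m$ fixed yields $L(p,e)\ge L(p,m)>L(p,p)$.

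This covers every case in which a real-valued solution on $[0,1]$ exists. Such a solution has monotone, hence bounded, partial losses: for real-valued losses, (3) and its mirror image for $\ell_1$ hold for all $0\le p<q\le1$. By Lemma 4.2, our construction with the same $g$ is then bounded too.
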